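\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\dint}{d_{\mathrm{int}}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\hat}{\widehat}

\title{Intrinsic Dimension by Direct Comparison:\\ A Short Proof for the Semi-Discrete Wasserstein Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intrinsic dimension $\dint$ of a measure can be read from the decay of its Wasserstein discretization error. Genans and Wintenberger estimate it from two Monte Carlo averages of nearest-neighbor distances, at support sizes $n$ and $\eta n$, and prove a finite-sample guarantee. We give a short proof of this guarantee. The estimator fails exactly when one rescaled Monte Carlo sum reaches a fixed multiple of the other, and Markov's inequality bounds this event directly. No perturbation analysis of the logarithms is needed. The argument also gives more, since the required number of Monte Carlo points drops from order $(\eta n)^{2/\dint}$ to order $(\eta n)^{1/\dint}$. The original statement differs from its own proof in two places. We recover the proved version in full, with its constants, and show by counterexamples that both corrections are necessary.
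\end{abstract}

\section{Introduction}

Optimal Transport (OT) is usually computed on samples, and the accuracy of the result depends on the intrinsic dimension of the data. This dependence can be used in reverse: the speed at which the sampling error decreases reveals the dimension.

\textbf{Wasserstein rates.} For a sufficiently regular measure $\rho$ of dimension $s>2$, the empirical measure of $n$ points lies at $W_1$ distance of order $n^{-1/s}$ from $\rho$, and no measure on $n$ points achieves a better order \cite{dudley,fg}. Weed and Bach \cite{wb} showed that the exponent can vary with the scale, and that the distance concentrates around its mean.

\textbf{From rates to estimators.} Raginsky and Lazebnik \cite{rl} estimated the dimension from the decay of the quantization error. Block, Jia, Polyanskiy and Rakhlin \cite{block} obtained finite-sample guarantees from two-sample Wasserstein distances at two sample sizes. Genans and Wintenberger \cite{gw} replaced these distances by Monte Carlo averages of nearest-neighbor distances, which need no OT solver. Their main theorem \cite[Theorem~4.2]{gw} controls the resulting estimator $\hat d^*$.

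\textbf{The existing proof.} The only proof of this theorem that we know is \cite[Appendix~B]{gw}. It bounds the additive error of each average, controls a population log-ratio, keeps the averages away from zero, and then propagates the errors through the logarithms. But $\hat d^*$ depends only on the ratio of the two averages, and it is easier to compare them with each other than to estimate each one.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof.} We reduce the guarantee to the comparison of two sums, which follows from Markov's inequality and a check at the four corners of a square. The only quoted tool is McDiarmid's inequality, used for the random supports.

\item \textbf{A smaller Monte Carlo budget.} The proof needs only of order $(\eta n)^{1/\dint}$ Monte Carlo points (Theorem~\ref{th:main}). The guarantee of \cite{gw} follows as a special case (Corollary~\ref{cor:gw}).

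\item \textbf{The exact statement.} The theorem in \cite{gw} is printed with $C_2$ in the condition on $n$ and with the upper bound $(1+\gamma)\dint$. Its proof uses $C_2^2$ and reaches $\dint/(1-\gamma)$, and this is the version we call the guarantee of \cite{gw}. The printed version is false on both counts (Proposition~\ref{prop:false}). With $C_2^2$, we nevertheless obtain the printed upper bound for $\gamma\le1/4$, and for every $\gamma<1$ once $n$ is large enough (Corollary~\ref{cor:sym}).
\end{itemize}

\paragraph{Notations.}
Throughout, $\rho$ is a probability measure on $\RR^d$ whose support has finite Euclidean diameter $D>0$. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum.

\section{Preliminaries}

\subsection{Wasserstein Distance and Nearest Neighbors}

The distance $W_1(\mu,\nu)$ is the infimum of $\EE\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Let $S_k$ be a sample of $k$ i.i.d.\ points from $\rho$, called a support, and let $\hat\rho_k$ be its empirical measure. Let $X_1,\dots,X_N$ be further i.i.d.\ points from $\rho$, independent of all the supports. We set
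\[
f_k(x):=\min_{y\in S_k}\|x-y\|,\qquad \hat{\OT}_N^k:=\frac1N\sum_{i=1}^N f_k(X_i).
\]
Note that $0\le f_k\le D$ on $\mathrm{Supp}(\rho)$. Supports of different sizes may be nested, independent, or coupled in any other way.

\subsection{Bounded Differences}

McDiarmid's inequality \cite{mcd} states the following. If $F$ is a function of $k$ independent variables, and changing any one of them changes $F$ by at most $b$, then for all $u>0$,
\begin{equation}\label{eq:mcd}
\PP(F\ge\EE F+u)\le\exp\big(-2u^2/(kb^2)\big).
\end{equation}

\section{Two Simple Bounds for the Discretization Error}

\subsection{The random support}

The first bound is standard (see \cite[Section~6]{wb} for the concentration of $W_1$), and the proof in \cite{gw} relies on it as well.

\begin{proposition}\label{prop:support}
For every $S_k$, some probability measure $\sigma_k$ on at most $k$ points satisfies $W_1(\rho,\sigma_k)\le\int f_k\dd\rho$. Moreover, for all $u>0$,
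\[
\PP\Big(\int f_k\dd\rho\ge\EE W_1(\rho,\hat\rho_k)+u\Big)\le\exp(-2ku^2/D^2).
\]
\end{proposition}

\begin{proof}
For the first claim, send each $x$ to its nearest point in $S_k$, breaking ties by index. For the second, any coupling of $\rho$ with $\hat\rho_k$ moves $x$ by at least $f_k(x)$, so $\int f_k\dd\rho\le W_1(\rho,\hat\rho_k)$. Changing one point of $S_k$ changes $W_1(\rho,\hat\rho_k)$ by at most $D/k$, and \eqref{eq:mcd} applies.
\end{proof}

\subsection{Comparing two Monte Carlo sums}

The second bound is an instance of Chernoff's method \cite{chernoff}. Its exponent is the one familiar from differences of binomial variables, as in community detection \cite{abh}. The two sums may depend on each other.

\begin{proposition}\label{prop:compare}
Let $p>0$ and $z>1$. Let $(U_i,V_i)_{i\le N}$ be i.i.d.\ pairs in $[0,1]^2$ with $\EE U_1\le p/z^2$ and $\EE V_1\ge p$. Then
\[
\PP\Big(\sum_{i=1}^N U_i\ge\sum_{i=1}^N V_i\Big)\le\exp\big(-Np\,(1-1/z)^2\big).
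\]
\end{proposition}

\begin{proof}
The inequality $z^{u-v}\le1+(z-1)u-(1-1/z)v$ is an equality at three corners of $[0,1]^2$, and reads $2\le z+1/z$ at the fourth. Its left side is convex and its right side is affine, so it holds on the whole square. Taking expectations gives $\EE z^{U_1-V_1}\le1-p(1-1/z)^2$. Now apply Markov's inequality to $\prod_i z^{U_i-V_i}$.
\end{proof}

\section{Intrinsic Dimension Estimation by Direct Comparison}

\subsection{Setting: effective dimension and the estimator}

We use the following part of \cite[Assumption~4.1]{gw}, and write $s$ for $\dint$.

\begin{assumption}[Effective dimension]\label{assum}
There are $s,C_1,C_2>0$ such that, for all integers $k\in[n_{\min},n_{\max}]$ and all probability measures $\sigma_k$ on at most $k$ points of $\RR^d$,
\[
W_1(\rho,\sigma_k)\ge C_1k^{-1/s},\qquad \EE W_1(\rho,\hat\rho_k)\le C_2k^{-1/s}.
\]
\end{assumption}

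Fix integers $n$ and $\eta n$ with $n_{\min}\le n<\eta n\le n_{\max}$. The estimator of \cite{gw} is defined by
\[
\frac1{\hat d^*}:=\frac{\log\hat{\OT}_N^{n}-\log\hat{\OT}_N^{\eta n}}{\log\eta}.
\]
For $s>2$, $\gamma,\xi>0$ and $\delta\in(0,1)$, the conditions used in \cite{gw} are
\begin{align}
\eta&\ge\Big(\frac{(1+\xi)C_2}{C_1}\Big)^{2s/\gamma},\tag{H1}\label{H1}\\
n&\ge\Big(\frac{D^2}{2\xi^2C_2^2}\log(4/\delta)\Big)^{s/(s-2)},\tag{H2}\label{H2}\\
N&\ge\Big[\frac{16s^2}{\gamma^2(\log\eta)^2}\vee1\Big]\frac{2D^2}{C_1^2}(\eta n)^{2/s}\log(8/\delta).\tag{H3}\label{H3}
\end{align}

\subsection{The guarantee and its proof}

In the next theorem, $\alpha$ is the share of the error allowed to the Monte Carlo step.

\begin{theorem}\label{th:main}
Under Assumption~\ref{assum} with $s>2$, suppose that \eqref{H1} and \eqref{H2} hold. Let $\alpha>0$ and
\begin{equation}\label{eq:N}
N\ge\frac{\log(4/\delta)}{p\,(1-1/z)^2},\qquad\text{where}\quad p:=\frac{C_1}{D}(\eta n)^{-1/s},\quad z:=\eta^{\alpha/(2s)}.
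\end{equation}
Then, with probability at least $1-\delta$, both Monte Carlo averages are positive and
\[
\big|s/\hat d^*-1\big|<\gamma/2+\alpha.
\]
\end{theorem}

\begin{proof}
Put $R:=\eta^{\gamma/(2s)}$ and $\lambda:=Rz^2=\eta^{(\gamma/2+\alpha)/s}$. For $k\in\{n,\eta n\}$, let
\[
g_k:=\Big(\frac{k}{\eta n}\Big)^{1/s}\frac{f_k}{D}\in[0,1],\qquad G_k:=\sum_{i=1}^N g_k(X_i).
\]
If $G_n<\lambda G_{\eta n}$ and $G_{\eta n}<\lambda G_n$, then both sums are positive and $G_n/G_{\eta n}=\eta^{1/\hat d^*-1/s}$ lies in $(1/\lambda,\lambda)$, which is the conclusion. So it suffices to show that $\PP(G_k\ge\lambda G_l)\le\delta/2$ for both orderings $(k,l)$ of $n$ and $\eta n$.

By Proposition~\ref{prop:support} and Assumption~\ref{assum}, we always have $\int g_l\dd\rho\ge p$. The same proposition with $u=\xi C_2k^{-1/s}$, followed by \eqref{H1}, gives
\[
\int g_k\dd\rho\le\frac{(1+\xi)C_2}{C_1}\,p\le Rp,
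\]
except with probability $\exp(-2\xi^2C_2^2k^{1-2/s}/D^2)$ or less. This is at most $\delta/4$ by \eqref{H2}. Condition on supports for which the bound holds, and apply Proposition~\ref{prop:compare} to $U_i=g_k(X_i)/\lambda$ and $V_i=g_l(X_i)$. By \eqref{eq:N}, the conditional probability that $G_k\ge\lambda G_l$ is at most $\delta/4$.
\end{proof}

It remains to check that \eqref{H3} asks for more points than \eqref{eq:N}.

\begin{corollary}[The guarantee of \cite{gw}]\label{cor:gw}
Under Assumption~\ref{assum} with $s>2$, suppose that \eqref{H1}--\eqref{H3} hold. Then $|s/\hat d^*-1|<\gamma$ with probability at least $1-\delta$. For $\gamma<1$, this reads
\[
\frac{\dint}{1+\gamma}<\hat d^*<\frac{\dint}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
With $t:=\gamma\log\eta/(4s)$, condition \eqref{H3} is $N\ge2\log(8/\delta)/(p^2(t\wedge1)^2)$. It implies \eqref{eq:N} whenever
\begin{equation}\label{eq:check}
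p\,(t\wedge1)^2\le2(1-1/z)^2.
\end{equation}
Take $\alpha=\gamma/2$. By concavity, $1-1/z=1-e^{-t}\ge\frac35(t\wedge1)$, so it suffices that $p\le18/25$. Assumption~\ref{assum}, applied to the Dirac mass at $\EE X_1$, gives $pD\le\EE\|X_1-\EE X_1\|\le D/\sqrt2$, because the variance is half the mean squared distance between two independent copies. Finally, $1/\sqrt2<18/25$.
\end{proof}

\textbf{Comparison with earlier arguments.}
Our proof shares with \cite{gw} the control of the random supports. Proposition~\ref{prop:compare} replaces the remaining steps: the two-sided Hoeffding bounds, the population log-ratio, the positivity condition and the linearization of the logarithms. Turning a statement about a ratio into one about a linear combination is a classical device, due to Fieller \cite{fieller}. The comparison also explains the smaller budget. Hoeffding's inequality needs about $p^{-2}$ samples to resolve a mean of order $p$, while the exponent in Proposition~\ref{prop:compare} is linear in $p$.

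\subsection{The statement as printed}\label{sec:printed}

Nothing above depends on this subsection. As printed, \cite[Theorem~4.2]{gw} has $C_2$ in place of $C_2^2$ in \eqref{H2}, and concludes that
\begin{equation}\label{eq:sym}
\frac{\dint}{1+\gamma}\le\hat d^*\le(1+\gamma)\dint.
\end{equation}
The printed condition on $n$ implies \eqref{H2} when $C_2\ge1$, but it is not invariant under a change of units. The upper bound in \eqref{eq:sym} is stronger than the one reached in \cite[Appendix~B]{gw}. A smaller choice of $\alpha$ yields it in the following cases.

\begin{corollary}\label{cor:sym}
Under the hypotheses of Corollary~\ref{cor:gw}, let $\gamma<1$ and $\beta:=\frac{1-\gamma}{1+\gamma}$. If $C_1n^{-1/s}\le2\beta^2D$, then \eqref{eq:sym} holds with probability at least $1-\delta$. This extra condition is automatic for $\gamma\le1/4$.
\end{corollary}

\begin{proof}
Take $\alpha=\beta\gamma/2$, so that $\gamma/2+\alpha=\gamma/(1+\gamma)$ and the conclusion of Theorem~\ref{th:main} implies \eqref{eq:sym}. Here $z=e^{\beta t}\le\eta^{1/s}$, hence $pz\le C_1n^{-1/s}/D\le2\beta^2$. Since $\sqrt z-1/\sqrt z\ge\log z$, we get $2(1-1/z)^2\ge2\beta^2t^2/z\ge pt^2$, which gives \eqref{eq:check}. For $\gamma\le1/4$ we have $2\beta^2\ge18/25$, and $C_1n^{-1/s}\le D/\sqrt2$ as in the previous proof.
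\end{proof}

The printed statement cannot be proved in general. The examples are given in Appendix~\ref{app}.

\begin{proposition}\label{prop:false}
For nested supports, and also for independent supports, the following hold.
\begin{itemize}
\item[(a)] If $C_2^2$ is replaced by $C_2$ in \eqref{H2}, then Corollary~\ref{cor:gw} becomes false for every $\gamma\in(0,1)$.
\item[(b)] There is an instance with $s>2$, $\gamma<1$ and $\delta=1/4$ in which Assumption~\ref{assum} and \eqref{H1}--\eqref{H3} hold, but $\PP(\hat d^*>2\dint)>1/3$. In particular, \eqref{eq:sym} fails with probability greater than $\delta$.
\end{itemize}
\end{proposition}

\section{Conclusion and Future Work}

Comparing the two Monte Carlo sums directly gives a shorter proof of the guarantee of \cite{gw}, and reduces the dependence of the budget on the support size to its square root. Two questions remain. We have not determined the largest $\gamma$ up to which \eqref{H1}--\eqref{H3} alone imply \eqref{eq:sym}; by Section~\ref{sec:printed}, it lies in $[1/4,1)$. Also, \eqref{H1} asks for a ratio $\eta$ that is exponential in $\dint/\gamma$, and it would be useful to find natural assumptions under which a moderate ratio suffices.

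\appendix

\section{Proof of Proposition~\ref{prop:false}: Counterexamples to the Printed Statement}\label{app}

\begin{proof}[Proof of (a)]
Let $\rho$ be uniform on $[0,a]^3$. Assumption~\ref{assum} holds for all $k\ge1$ with $s=3$ and with $C_1,C_2$ proportional to $a$. Indeed, $k$ balls of radius $ak^{-1/3}/4$ cover less than half of the cube, and on the unit cube $\EE W_1(\rho,\hat\rho_k)=\mathcal O(k^{-1/3})$ \cite[Theorem~1]{fg}. Conditions \eqref{H1} and \eqref{H3} and the law of $\hat d^*$ do not depend on $a$.

Fix $n=\xi=1$ and an integer $\eta$ satisfying \eqref{H1}. With some probability $\pi_0>0$, all points of both supports lie in a ball so small that
\[
\Big|\log\int f_1\dd\rho-\log\int f_\eta\dd\rho\Big|<\frac{1-\gamma}{3}\log\eta.
\]
Fix $\delta<\pi_0$. By the law of large numbers, for $N$ large we have both \eqref{H3} and $\PP(s/\hat d^*<1-\gamma)>\delta$. Since $D^2/C_2$ is proportional to $a$, the printed condition on $n$ holds for $a$ small enough.
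\end{proof}

\begin{proof}[Proof of (b)]
We use a multi-scale measure, in the spirit of \cite[Section~5]{wb}.

\medskip\noindent\textbf{The measure.}
Let $r\in(2,3)$, let $s$ be a large integer, and set
\[
n=s,\quad\eta=\lceil r^{3s}\rceil,\qquad M_0=1,\quad M_1=\lceil r^{s}\rceil,\quad M_2=\lceil r^{2s}\rceil,\quad M_3=\lceil r^{4s}\rceil.
\]
Split the canonical basis of $\RR^{M_1+M_2+M_3}$ into three blocks of sizes $M_1,M_2,M_3$. Draw $e_j$ uniformly from block $j$, independently for $j=1,2,3$. Let $\rho$ be the law of
\[
X=\begin{cases}
0&\text{with probability }1/2\quad\text{(type 0)},\\
e_1&\text{with probability }(r-1)/(2r)\quad\text{(type 1)},\\
\sqrt{1-r^{-2}}\,e_2+r^{-1}e_3&\text{with probability }1/(2r)\quad\text{(type 2)}.
\end{cases}
\]
Then $D=\sqrt2$. If $P_j$ is the projection onto blocks $j,\dots,3$, then $q_j:=\EE\|P_jX\|=r^{1-j}/2$.

\medskip\noindent\textbf{Verification of Assumption~\ref{assum}.}
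We claim that, for $j=1,2,3$ and every $\sigma_k$ on at most $k$ points,
\begin{equation}\label{eq:scales}
W_1(\rho,\sigma_k)\ge q_j-\sqrt{k/M_j},\qquad
\EE W_1(\rho,\hat\rho_k)\le\sqrt2\,q_j+\sqrt{2M_{j-1}/k}.
\end{equation}
For the first bound, let $Y$ be the support of $\sigma_k$. We may assume that $Y$ lies in the unit ball, since projecting onto the ball does not increase distances to $X$. Let $v=P_jX/\|P_jX\|$, with $v=0$ if $P_jX=0$. Then
\[
\min_{y\in Y}\|X-y\|\ge\min_{y\in Y}\langle X-y,v\rangle\ge\|P_jX\|-\Big(\sum_{y\in Y}\langle y,v\rangle^2\Big)^{1/2}.
\]
Since $\EE\langle y,v\rangle^2\le\sum_{i\ge j}\EE\langle y,e_i\rangle^2\le1/M_j$, Jensen's inequality gives the bound.

For the second bound, partition $\mathrm{Supp}(\rho)$ according to the type of $x$ and the value of $x-P_jx$. There are at most $3M_{j-1}$ cells. On each cell $\|P_jx\|$ is constant and all coordinates are nonnegative, so the cell has diameter at most $\sqrt2\|P_jx\|$. Matching as much mass as possible inside each cell $A$ gives
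\[
W_1(\rho,\hat\rho_k)\le\sqrt2\,q_j+\frac D2\sum_A|\rho(A)-\hat\rho_k(A)|.
\]
The sum has expectation at most $\sum_A\sqrt{\rho(A)/k}\le\sqrt{3M_{j-1}/k}$, which proves \eqref{eq:scales}.

Now let $k\in[n,\eta n]$. In the first bound, take the smallest $j\ge1$ with $k\le M_j/s$, which exists for large $s$. Then $k\ge M_{j-1}/s$. In the second bound, take the largest $j\le3$ with $k\ge sM_{j-1}$. Then $k\le s\lceil r^{js}\rceil$. As $s\to\infty$, we obtain, uniformly in $k$ and $\sigma_k$,
\[
k^{1/s}W_1(\rho,\sigma_k)\ge\tfrac12-o(1),\qquad k^{1/s}\,\EE W_1(\rho,\hat\rho_k)\le\tfrac r{\sqrt2}+o(1).
\]
Thus, for any fixed $C_1<1/2$ and $C_2>r/\sqrt2$, Assumption~\ref{assum} holds on $[n,\eta n]$ when $s$ is large.

\medskip\noindent\textbf{Choice of the parameters.}
Take $\delta=1/4$. The right side of \eqref{H3} is bounded uniformly over $r\in(2,3)$, $\gamma\ge1/2$, $C_1\ge1/3$ and $s\ge3$. Fix $N\ge2$ above this bound. Let $N_1$ and $N_2$ count the Monte Carlo points of types 1 and 2, and let
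\[
\mathcal E:=\{N_1\le N_2,\ N_2\ge1\}.
\]
The probability of $\mathcal E$ does not depend on $s$ and is continuous in $r$. At $r=2$, it is at least $(1-2^{-N})/2\ge3/8$ by symmetry. Fix $r\in(2,3)$ with $\PP(\mathcal E)>1/3$.

Since $\sqrt2\,r<r^{3/2}$, we can then fix $\gamma\in[1/2,1)$, $\xi>0$, $C_1\in[1/3,1/2)$ and $C_2>r/\sqrt2$ such that $(1+\xi)C_2/C_1\le r^{3\gamma/2}$. This gives \eqref{H1}. Condition \eqref{H2} holds for large $s$, because $n=s$ and its right side stays bounded.

\medskip\noindent\textbf{Value of the estimator.}
As $s\to\infty$, $N$ is fixed, while $n=o(M_1)$, $M_2=o(\eta n)$ and $\eta n=o(M_3)$. Hence, with probability tending to one:
\begin{itemize}
\item both supports contain $0$, and no point of $S_n$ shares a basis vector with any $X_i$;
\item $S_{\eta n}$ contains every $X_i$ of type 1;
\item for every $X_i$ of type 2, $S_{\eta n}$ contains a point with the same $e_2$, and no point with the same $e_3$.
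\end{itemize}
For $X_i$ of type $0,1,2$, the value of $f_n(X_i)$ is then $0,1,1$, and that of $f_{\eta n}(X_i)$ is $0,0,\sqrt2/r$. If $\mathcal E$ also holds,
\[
1<\frac{\hat{\OT}_N^{n}}{\hat{\OT}_N^{\eta n}}=\frac r{\sqrt2}\Big(1+\frac{N_1}{N_2}\Big)\le\sqrt2\,r<r^{3/2}\le\eta^{1/(2s)},
\]
so $\hat d^*>2s$. For large $s$, this happens with probability greater than $1/3$.
\end{proof}

\end{document}
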